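\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\mR{\mathbb{R}}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cB{{\cal B}}
\def\ba{{\bf a}}
\def\bc{{\bf c}}
\def\bu{{\bf u}}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\bG{{\bf G}}
\def\bT{{\bf T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Generalization error of margin based classifiers with arbitrary convex loss and penalty:\\ a simultaneous bound with the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalization error of a large-margin classifier on Gaussian data is predicted by six equations from the replica method. Huang and Yang stated this prediction as a limit, for a fixed loss, a fixed $L_2$ penalty and a well conditioned covariance matrix. We prove a finite sample version for any convex penalty and any positive definite covariance matrix. On one event of high probability it holds for all convex losses, all tuning parameters and all nonzero minimizers, so the loss and the tuning parameter may be chosen from the data. Up to logarithms, the error of the prediction is at most $n^{-1/4}$ times an explicit function of the solution of the equations. We show that the exponent $1/4$ cannot be improved, even for the $L_2$ penalty and identity covariance. For the support vector machine, distance weighted discrimination and logistic regression with noisy labels and $p=O(n)$, the explicit factor can be replaced by a constant whenever some classifier improves on zero by a fixed amount in penalized population risk. This covers arbitrarily weak regularization, on both sides of the separability threshold and at the threshold itself.
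\end{abstract}

\section{Introduction}

Many binary classifiers are obtained by minimizing a convex function of the training margins plus a penalty. The support vector machine (SVM), penalized logistic regression (PLR) and distance weighted discrimination \citep[DWD;][]{marron} differ only in their loss, and each can be paired with an $L_2$ penalty, an $L_1$ penalty or a more structured one. A user has to choose among these methods and then tune the penalty. A formula for the test error can guide that choice only if it is accurate for all the candidates at once, since the choice is usually made after looking at the data.

\citet[Proposition 1]{hy} used the replica method to derive such a formula for Gaussian covariates. They fix the loss and an $L_2$ penalty, let $n/p$ converge, and assume that the spectrum of the covariance converges and stays away from zero and infinity. \citet{loureiro} proved the formula and extended it to other convex penalties, under coercivity and growth conditions and with a bounded spectrum. For one loss and one penalty they bound the probability of a deviation $\epsilon$ by $C\epsilon^{-2}e^{-cn\epsilon^4}$, with unspecified constants. Hard margin classifiers in the separable phase were studied by \citet{mrsy} and \citet{liangsur}, and smooth multi-index problems by \citet{asgari}. For the Lasso in linear regression, \citet{miolane} obtained bounds that are uniform over a compact range of tuning parameters. Non-Gaussian covariates are treated by \citet{mailiao}, \citet{yaakoubi} and \citet{zhang}. The last paper allows strongly convex penalties and the $L_1$ penalty. It assumes a smooth loss and a well conditioned covariance, and gives no rate for the test error.

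In this paper we keep the Gaussian model and remove the other restrictions. The loss and the penalty need only be convex, and the covariance and the dimension are arbitrary. Our main bound has an absolute constant and holds for all losses and tuning parameters simultaneously. A lower bound shows that its rate is optimal up to logarithms. The difficulty at this level of generality is that the objective has no guaranteed curvature and there is no a priori control of the norm of the estimator. The test error, however, depends only on the direction of the estimator. We show that this direction is stable because the loss treats all samples symmetrically.

The proof uses the comparison inequality of \citet{gordon} in a primal and a dual form, as in \citet{stojnic} and \citet{toh}. Bounding the empirical law of all projections of Gaussian data in Wasserstein distance is an idea of \citet{mz}. Uniform bounds through localized Gaussian widths appear in \citet{zhou}. We combine a bound of this kind with a converse that is uniform over losses, and with a stability argument that does not depend on scale.

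Section \ref{main} gives the general bound, its optimality at the separability threshold, and its consequences for standard classifiers. Section \ref{conclusion} summarizes the results and their limits. All proofs are in the appendix.

\section{Main analytical results}\label{main}

\subsection{Overview of the model and the classification methods}

We observe $n\ge3$ independent pairs $(\bx_i,y_i)\in\mR^p\times\{\pm1\}$, with $p\ge2$, and put $\alpha=n/p$. The Euclidean norm is denoted by $|\cdot|$.

\begin{assump}\label{a1}
$\bx_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and $P(y_i=1\mid\bx_i)=g(\bx_i^T\theta_\star)$ for a vector $\theta_\star\ne0$ and a nondecreasing function $g:\mR\to[0,1]$.
\end{assump}

This assumption is in force throughout. A \emph{loss} $V$ on $\mR$ and a \emph{penalty} $J$ on $\mR^p$ are lower semicontinuous convex functions with values in $(-\infty,\infty]$, not identically infinite. For $\tau>0$ we consider
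\begin{equation}\label{class}
\hat\theta\in\argmin_{\theta\in\mR^p}\Big\{\frac1p\sum_{i=1}^nV(y_i\bx_i^T\theta)+\tau J(\theta)\Big\},
\end{equation}
where a minimizer is required to have a finite objective value. The factor $1/p$ puts $\tau$ on the scale used in the equations of \citet{hy}. The PLR loss is $\log(1+e^{-u})$ and the SVM loss is $(1-u)_+$. The DWD loss is $1-u$ for $u\le1/2$ and $1/(4u)$ otherwise. Infinite values allow hard margins and convex constraints. The test error is $\cE(\theta)=P(y\,\bx^T\theta\le0)$, where $(\bx,y)$ is a new observation.

\subsection{Finite sample generalization error}

Let $\rho=|\Sigma^{1/2}\theta_\star|$ and $e=\Sigma^{1/2}\theta_\star/\rho$, and let $T$ have the law of $y\,\bx^T\theta_\star/\rho$. Let $Z\sim N(0,1)$ and $h\sim N(0,I_p)$, with $T,Z,h$ independent. Given six numbers $(q_0,R,q,\xi_0,\xi,\hat R)$, define
\[
\psi(z,q)=\argmin_u\Big\{V(u)+\frac{(u-z)^2}{2q}\Big\},\qquad a(z)=\frac{\psi(z,q)-z}{q},
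\]
\[
U=RT+\sqrt{q_0-R^2}\,Z,\qquad A=a(U),
\]
\[
\tilde w=\argmin_{w\in\mR^p}\Big\{\frac\xi2|w|^2-\big\langle\hat Re+\sqrt{\xi_0/p}\,h,\,w\big\rangle+\tau J(\Sigma^{-1/2}w)\Big\}.
\]
The six numbers are called a \emph{solution} for $(V,\tau)$ if $q,\xi_0,\xi>0$, $q_0>R^2$, and
\begin{align}
\xi_0&=\alpha E[A^2],&\xi&=-\frac{\alpha E[AZ]}{\sqrt{q_0-R^2}},&\hat R&=\alpha E[AT]+\xi R,\label{eq1}\\
q_0&=E|\tilde w|^2,&R&=E\langle e,\tilde w\rangle,&q&=\frac{E\langle h,\tilde w\rangle}{\sqrt{p\xi_0}}.\label{eq2}
\end{align}
The predicted error is $\cE^\star=P(U\le0)$.

For $J(\theta)=|\theta|^2/2$ these are the equations of \citet{hy}, with their limiting spectral measure replaced by the empirical one. Their displayed formula for $\cE^\star$ omits the independent Gaussian term, which we have restored. Systems of this form for other penalties appear in \citet{loureiro} and \citet{zhang}.

The accuracy of the prediction is governed by two numbers,
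\[
\delta=\frac{q\xi}{\alpha},\qquad\kappa=q\sqrt{\frac{\xi_0}{\alpha q_0}}.
\]
The function $qa(\cdot)$ is nonincreasing and $1$-Lipschitz. Gaussian integration by parts in (\ref{eq1}) and the Cauchy--Schwarz inequality for $E\langle h,\tilde w-Re\rangle$ give
\begin{equation}\label{dk}
\delta=E|qa'(U)|\le1,\qquad\kappa\le\sqrt{p/n}\,\sqrt{1-R^2/q_0}.
\end{equation}
One may read $n\delta$ as the degrees of freedom. For the $L_2$ penalty it equals $\sum_j\xi\lambda_j/(\xi\lambda_j+\tau)$, where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$.

Finally, put $\ell\equiv0$ if $J$ is positively homogeneous of some positive degree, as norms and their powers are. Otherwise put $\ell(t)=\log(2+|\log t|)$.

\begin{proposition}\label{prop1}
There is an absolute constant $C$ with the following property. Fix a penalty $J$ and a number $\zeta\ge\log n$. With probability at least $1-e^{-\zeta}$, for every loss $V$, every $\tau>0$, every solution for $(V,\tau)$ and every nonzero minimizer $\hat\theta$ of (\ref{class}),
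\begin{equation}\label{bound}
|\cE(\hat\theta)-\cE^\star|\le C\sqrt{\frac{\kappa}{\delta^3}}\;\varepsilon_n,\qquad
\varepsilon_n=\left(\frac{\zeta^2+\log p+\ell(\sqrt{q_0})+\ell(|\Sigma^{1/2}\hat\theta|)}{n}\right)^{1/4}.
\end{equation}
\end{proposition}

The covariance enters (\ref{bound}) only through the solution and the two iterated logarithms. These are $O(\log n)$ as long as their arguments lie in $[e^{-n},e^n]$. The choice $\zeta=2\log n$ gives almost sure statements by the Borel--Cantelli lemma.

Solutions exist for the usual losses and penalties. For twice differentiable losses with positive curvature this is Theorem 1 of \citet{zhang}. The next result also covers SVM and DWD.

\begin{proposition}\label{prop2}
Let $V$ be nonnegative, nonincreasing, Lipschitz, and differentiable at $0$ with $V'(0)<0$. Let $J$ be finite with $0$ as its only minimizer. Then a solution exists for every $\tau>0$.
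\end{proposition}

\subsection{Phase transition}

The two classes become linearly separable when $p/n$ exceeds $\min_bE(bT+Z)_-^2$ \citep{candes,hy}. Proposition \ref{prop1} does not require $p/n$ to stay away from this value. For example, the hard margin loss is $0$ on $[1,\infty)$ and infinite elsewhere. It has $qA=(1-U)_+$, so $\delta\ge\cE^\star$ and $\kappa\le1+q_0^{-1/2}$ for every penalty, and the factor in (\ref{bound}) does not grow as $q_0\to\infty$.

The threshold is also where the rate in (\ref{bound}) is attained.

\begin{proposition}\label{prop3}
There are absolute constants $c,C>0$ such that the following holds for all large $n$. Take $\Sigma=I_p$, $J(\theta)=|\theta|^2/2$ and $\tau=1$. There are a dimension $p\in[cn,n]$, a link $g$, a finite piecewise linear loss that decreases to zero, and a solution with $\kappa/\delta^3\le C$, for which $\hat\theta$ is unique, almost surely nonzero, and satisfies
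\[
P\big(|\cE(\hat\theta)-\cE^\star|\ge cn^{-1/4}\big)\ge1/3 .
\]
\end{proposition}

Thus the exponent $1/4$ in Proposition \ref{prop1} is optimal, even within the family of classifiers considered by \citet{hy}. The loss in this example depends on $n$.

\subsection{Special examples}

\subsubsection{SVM, DWD and PLR with an arbitrary penalty}

The factor $\kappa/\delta^3$ can be large when there are few degrees of freedom, as in low dimension or under a sparse penalty. For Lipschitz losses the dependence on $\delta$ can be removed. For $L\ge2$, let ${\cal V}_L$ consist of the nonnegative, nonincreasing, $1$-Lipschitz losses with $V(0)\le L$ and $V'(0+)\le-1/L$. It contains the SVM, DWD and PLR losses.

\begin{proposition}\label{prop4}
Suppose that $0<g<1$ and $\rho\le L$. On the event of Proposition \ref{prop1}, for every $V\in{\cal V}_L$, every $\tau>0$, every solution with $\sqrt{q_0}\ge1/L$ and $\kappa\le L$, and every nonzero minimizer,
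\begin{equation}\label{bound2}
|\cE(\hat\theta)-\cE^\star|\le C_{L,g}\,\varepsilon_n ,
\end{equation}
where $C_{L,g}$ depends only on $L$ and $g$.
\end{proposition}

The logit and probit links are allowed. For the SVM we have $0\le qA\le(1-U)_+$ and hence $\kappa\le1+q_0^{-1/2}$. A lower bound on $q_0$ is then the only condition on the solution, and $p$ may be as large as $e^{o(n)}$. When $p=O(n)$ the conditions can be checked without solving the equations.

\begin{corollary}\label{cor1}
Suppose that $0<g<1$, $\rho\le L$, $p\le Ln$ and $J\ge J(0)=0$. On the event of Proposition \ref{prop1}, the bound (\ref{bound2}) holds for every solution and every minimizer, whenever $V\in{\cal V}_L$ and $\tau>0$ satisfy
\begin{equation}\label{useful}
E\,V(y\,\bx^T\theta_0)+\frac{\tau}{\alpha}J(\theta_0)\le V(0)-\frac1L\qquad\text{for some }\theta_0\in\mR^p .
\end{equation}
\end{corollary}

There is no condition on the spectrum of $\Sigma$, and no lower bound on $\tau$ or on $p/n$. Condition (\ref{useful}) excludes very strong regularization, and some condition of this kind is necessary. To see this, take the logit link, the SVM loss, the $L_2$ penalty, $p=2$, $\Sigma={\rm diag}(1,\sqrt n)$ and $\theta_\star=(1,0)$. As $\tau\to\infty$, the direction of $\hat\theta$ tends to that of $\sum_iy_i\bx_i$. The vector $n^{-1}\Sigma^{1/2}\sum_iy_i\bx_i$ converges in law to $(ET,Z)$, so the test error remains random.

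\subsubsection{The $L_2$ penalty in the proportional limit}

We now return to the setting of \citet{hy}. There $g,V,\tau$ are fixed, $J(\theta)=|\theta|^2/2$, and $n/p$ and $\rho$ have positive finite limits. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. With $v_j$ the eigenvectors, the empirical law of $(\lambda_j,\sqrt p\,\langle e,v_j\rangle)$ converges weakly to a law $\mu$ whose second coordinate has second moment one.

\begin{corollary}\label{cor2}
In this setting let $V$ be as in Proposition \ref{prop2}. Then almost surely
\[
|\cE(\hat\theta)-\cE^\star|=O\big(n^{-1/4}\sqrt{\log n}\big).
\]
The solutions of (\ref{eq1})--(\ref{eq2}) are bounded, and all their limit points solve the limiting equations for $\mu$. If the limiting solution is unique, as \citet{hy} take it to be, then $\cE(\hat\theta)$ converges almost surely to its predicted error.
\end{corollary}

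\section{Conclusion}\label{conclusion}

We have given a finite sample form of the replica prediction for margin based classifiers with Gaussian covariates. The main findings are as follows.
\begin{itemize}
\item For any convex penalty and any covariance, one event of high probability controls all convex losses and all tuning parameters.
\item The uniform rate is $n^{-1/4}$ up to logarithms, and it is attained at the separability threshold.
\item For SVM, DWD and PLR with noisy labels, a single bound covers fixed dimension, proportional dimension and vanishing regularization.
\end{itemize}
We do not claim that the logarithms or the powers of $\delta$ and $\kappa$ are optimal. Proposition \ref{prop3} does not exclude faster rates for a fixed loss, or in Proposition \ref{prop4}. Our proof needs Gaussian covariates, so it does not contain the non-Gaussian results cited in the introduction.

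\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

Constants $c,C$ are absolute unless stated otherwise. We work with $w=\Sigma^{1/2}\theta$ and write $J(w)$ for $J(\Sigma^{-1/2}w)$. Decompose $w=m(w)e+v(w)$ with $v(w)\perp e$, and put $\bc(w)=(m(w),|v(w)|)$. The vector of training margins is
\[
Xw=m(w)\bT+\bG v(w),
\]
where $\bT$ consists of $n$ independent copies of $T$, and $\bG$ is an independent standard Gaussian matrix acting on $e^\perp$.

For $\bc=(m,s)$ let $U_\bc=mT+sZ$. Unless stated otherwise, $s\ge0$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable or vector, so $\|U_\bc-U_{\bc'}\|=|\bc-\bc'|$. A vector in $\mR^n$ is regarded as a random variable on $n$ equally likely points, with inner product $\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle/n$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The pair $(T,Z)$ has density $f(t)\varphi(t)\varphi(z)$, where $f(t)=g(\rho t)+1-g(-\rho t)$ is nondecreasing and $f(t)+f(-t)=2$. The test error of $w$ is $P(U_{\bc(w)}\le0)$. Since $f\le2$,
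\begin{equation}\label{angle}
|P(U_\bc\le0)-P(U_{\bc'}\le0)|\le\text{the angle between $\bc$ and $\bc'$}.
\end{equation}

For square integrable $Y,Y'$ with quantile functions $Q,Q'$, define
\[
d(Y,Y')=\Big(\int_0^1(Q-Q')^2\Big)^{1/2},\qquad[Y,Y']=\int_0^1Q(1-t)Q'(t)\,dt .
\]
These are the minima of $\|Y-Y'\|$ and of $E[YY']$ over all couplings. If $\|\ba\|=1$, then $[\ba,\cdot\,]$ is $1$-Lipschitz for $d$. Also $[\ba,U_{(m,s)}]$ is concave and even in $s\in\mR$, and hence nonincreasing in $s\ge0$.

We use three known results.
\begin{itemize}
\item[(F1)] \citep{gordon,toh,miolane} Let $\omega_1,\omega_2$ range over compact subsets of Euclidean spaces, and let $v=v(\omega_1)$, $\ba=\ba(\omega_2)$ and $H=H(\omega_1,\omega_2)$ be continuous. Let $\bz,h$ be independent standard Gaussian vectors. Then
\[
P\big(\min\max\{\langle\ba,\bG v\rangle+H\}<t\big)\le2P\big(\min\max\{|v|\langle\ba,\bz\rangle+|\ba|\langle h,v\rangle+H\}\le t\big).
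\]
The minimum is over either one of $\omega_1,\omega_2$ and the maximum is over the other. Changing signs gives the same bound for the upper tail of $\max\min$.
\item[(F2)] \citep{ledoux} A $1$-Lipschitz function $F$ of independent standard Gaussian variables satisfies $P(|F-EF|>t)\le2e^{-t^2/2}$. If some of the variables have the Laplace law instead, the bound is $Ce^{-ct}$.
\item[(F3)] \citep[Section 6]{bobkov} For a sample of size $n\ge2$ from the Laplace law, the distance $d$ between the empirical law and the true law has second moment at most $C\log n/n$.
\end{itemize}

\section*{Proof of Proposition \ref{prop1}}

Lemmas \ref{l1} and \ref{l2} describe which margin distributions the data can produce, without reference to a loss. Lemma \ref{l3} shows that a solution is optimal for this description. Lemma \ref{l4} then allows us to improve on a mixture of two optimal points whose directions differ.

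\begin{lemma}\label{l1}
Let $\bz\sim N(0,I_n)$ be independent of $\bT$, and let $D=\sup_{|\bc|=1}d(m\bT+s\bz,U_\bc)$. With probability at least $1-e^{-\zeta}/2$, we have $E[D\mid\bT]\le C\zeta/\sqrt n$.
\end{lemma}

\begin{proof}
For $|\bc|=1$, the density of $U_\bc$ is $\varphi\bar f$ with $\bar f(u)=Ef(mu+sZ)$. The function $\bar f$ is monotone and $\bar f(u)+\bar f(-u)=2$. After a reflection we may take it nondecreasing. The distribution function $F$ of $U_\bc$ then satisfies $F(u)\le\bar f(u)\Phi(u)$ for $u\le0$, and $1-F(u)\le2\bar f(u)\Phi(-u)$ for $u\ge0$. Hence $\min(F,1-F)\le\sqrt{2\pi}\,\varphi\bar f$. So the increasing map that carries the Laplace law to the law of $U_\bc$ is $\sqrt{2\pi}$-Lipschitz. This applies in particular to $T$.

By (F3), $E\,d(m\bT+s\bz,U_\bc)\le C\sqrt{\log n/n}$. This distance is $n^{-1/2}$-Lipschitz in $(\bT,\bz)$ and $(1+\|\bT\|+\|\bz\|)$-Lipschitz in $\bc$. Applying (F2) at $n$ equally spaced directions gives $ED\le C\log n/\sqrt n$. Finally, $E[D\mid\bT]$ is $n^{-1/2}$-Lipschitz in $\bT$, so (F2) gives the claim.
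\end{proof}

For $\bc=(m,s)$, $\epsilon\ge0$ and $j\in\mR$, define a compact convex set and its width by
\[
\cB(\bc,\epsilon,j)=\{w:\ |m(w)-m|\le\epsilon,\ |v(w)|\le s+\epsilon,\ J(w)\le j\},
\]
\[
W(\cB)=\frac1{\sqrt n}E\max_{w\in\cB}\langle h,v(w)\rangle .
\]
We also write $W(\bc,\epsilon,j)$ for this width, with value $-\infty$ if the set is empty. Otherwise $W\ge0$. The function $W$ is nondecreasing in $s,\epsilon,j$, and it is upper semicontinuous by compactness and Fatou's lemma. It is jointly concave, because widths add under sums of sets and a convex combination of two sets $\cB$ lies in the set with the combined parameters.

Put $\omega(\sigma)=\{(\zeta^2+\log p+\ell(\sigma))/n\}^{1/2}$. Since $\ell(st)\le\ell(s)+\ell(t)$, changing $\sigma$ by a bounded factor changes $\omega(\sigma)$ by a bounded factor.

\begin{lemma}\label{l2}
Statements (a) and (b) hold together with probability at least $1-e^{-\zeta}$, and (c) always holds.
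\begin{itemize}
\item[(a)] For every $w\ne0$ with $J(w)<\infty$,
\[
d(Xw,U_{\bc(w)})\le W\big(\bc(w),4|w|/n,J(w)\big)+C\omega(|w|)|w| .
\]
\item[(b)] Let $\sigma>0$, $|\bc|\le\sigma$ and $\cB(\bc,4\sigma/n,j)\ne\emptyset$, and let $u$ be any square integrable variable. There are $w$ and $\bu\in\mR^n$ such that $J(w)\le j$, $n^{-1}\sum_iV(u_i)\le EV(u)$ for every loss $V$, and
\[
\|Xw-\bu\|\le\big\{d(u,U_\bc)-W(\bc,4\sigma/n,j)+C\omega(\sigma)\sigma\big\}_+ .
\]
\item[(c)] If $w=w(h)$ has $\|w\|=r\in(0,\infty)$ and $J(w)$ is integrable, then
\[
n^{-1/2}E\langle h,v(w)\rangle\le W\big(E\bc(w),4r/n,EJ(w)\big)+C\omega(r)r .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a countable list of sets.} For each scale $\sigma'=2^k$, $k\in\mathbb Z$, choose a $(\sigma'/n)$-net of the half disc $\{|\bc|\le\sigma',\,s\ge0\}$ with at most $Cn^2$ points. Fix a net point $\bc'$ and $\epsilon\in\{\sigma'/n,5\sigma'/n\}$.

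The nonempty sets $\cB(\bc',\epsilon,j)$, if there are any, are nested and indexed by an interval $[j_0,\infty)$. At $j=\infty$ use the closure of their union. The width is continuous on $[j_0,\infty]$: in the interior by concavity, at $j_0$ by monotonicity and upper semicontinuity, and at $\infty$ by monotone convergence. It lies between $0$ and $C\sigma'\sqrt{p/n}$. We can therefore list at most $C\sqrt p$ of these sets so that every nonempty one lies between two listed sets whose widths differ by at most $\sigma'/\sqrt n$.

In total we list at most $Cn^2\sqrt p$ sets at scale $\sigma'$, each contained in the ball of radius $C\sigma'$. If $J$ is homogeneous, we take the list at scale $2^k$ to be $2^k$ times the list at scale $1$.

\emph{Step 2: two comparisons.} Condition on a value of $\bT$ in the event of Lemma \ref{l1}. Fix a listed set $\cB$ with parameters $\sigma',\bc',\epsilon$, and let $M=n^{-1/2}\max_{w\in\cB}\langle h,v(w)\rangle$. We claim that for $t>0$, with conditional probability at least $1-Ce^{-t^2/2}$,
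\begin{align}
\max_{w\in\cB}d(Xw,U_{\bc(w)})&\le W(\cB)+C\sigma'(\zeta+t)/\sqrt n,\label{outer}\\
\min_{\|\ba\|=1}\Big\{\max_{w\in\cB}\langle\ba,Xw\rangle_n-[\ba,U_{\bc'}]\Big\}&\ge W(\cB)-C\sigma'(\zeta+t)/\sqrt n.\label{inner}
\end{align}
By the triangle inequality for $d$, the left side of (\ref{outer}) equals
\[
\max_{w\in\cB,\ \bu\in\mR^n}\ \min_{\|\ba\|=1}\big\{d(\bu,U_{\bc(w)})+\langle\ba,Xw-\bu\rangle_n\big\}.
\]
Apply (F1) with $\bu$ restricted to a ball, and let the radius increase to infinity. The comparison variable is at most
\[
\sup_{w,\bu}\Big\{d(\bu,U_{\bc(w)})-\big\|m(w)\bT+|v(w)|\bz-\bu\big\|+\frac{\langle h,v(w)\rangle}{\sqrt n}\Big\}\le M+C\sigma'D .
\]
For (\ref{inner}), note that every $w\in\cB$ and every $\ba$ with $\|\ba\|=1$ satisfy
\[
\big\langle\ba,m(w)\bT+|v(w)|\bz\big\rangle_n\ge[\ba,U_{\bc(w)}]-|w|D\ge[\ba,U_{\bc'}]-2\epsilon-C\sigma'D .
\]
The last step uses the monotonicity of $[\ba,U_{(m,s)}]$ in $s$. So the comparison variable in (F1) is at least $M-2\epsilon-C\sigma'D$. Gaussian concentration of $M$ in $h$ and of $D$ in $\bz$ proves the claim.

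Take $t=C\sqrt n\,\omega(\sigma')$ and sum over the list. If $J$ is not homogeneous, the term $\ell(2^k)$ makes the sum over $k$ converge. If $J$ is homogeneous, the events at all scales coincide and one scale suffices. Hence, with probability at least $1-e^{-\zeta}$, (\ref{outer}) and (\ref{inner}) hold for all listed sets with error $C\omega(\sigma')\sigma'$.

\emph{Step 3: proof of (a).} Choose $\sigma'\in[|w|,2|w|)$ and a net point $\bc'$ within $\sigma'/n$ of $\bc(w)$. Then
\begin{equation}\label{incl}
w\in\cB(\bc',\sigma'/n,J(w))\subset\cB(\bc(w),4|w|/n,J(w)).
\end{equation}
Apply (\ref{outer}) to the listed set just above the first of these two sets.

\emph{Step 4: proof of (b).} Choose $\sigma'\in[\sigma,2\sigma)$ and $\bc'$ within $\sigma'/n$ of $\bc$. Then $\cB(\bc,4\sigma/n,j)\subset\cB(\bc',5\sigma'/n,j)$. Let $\cB$ be the listed set just below the latter set. Thus $J\le j$ on $\cB$, and $W(\cB)\ge W(\bc,4\sigma/n,j)-\sigma'/\sqrt n$.

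Average the quantile function of $u$ over the $n$ intervals $((i-1)/n,i/n)$, and let ${\cal C}$ be the convex hull of the permutations of the resulting vector. By Jensen's inequality, every $\bu\in{\cal C}$ satisfies $n^{-1}\sum_iV(u_i)\le EV(u)$ for every loss. For $\|\ba\|=1$,
\[
\min_{\bu\in{\cal C}}\langle\ba,\bu\rangle_n=[\ba,u]\le[\ba,U_{\bc'}]+d(u,U_\bc)+\sigma'/n .
\]
The distance between the compact convex sets $X\cB$ and ${\cal C}$ equals
\[
\max_{\|\ba\|=1}\Big\{\min_{\bu\in{\cal C}}\langle\ba,\bu\rangle_n-\max_{w\in\cB}\langle\ba,Xw\rangle_n\Big\}_+ .
\]
Now (b) follows from (\ref{inner}).

\emph{Step 5: proof of (c).} Let $\Xi$ be the supremum over the list of $\sqrt n\,\{(M-W(\cB))/\sigma'-C\omega(\sigma')\}_+$. The union bound of Step 2 gives $P(\Xi>t)\le Ce^{-ct^2}$, so $\|\Xi\|\le C$. By (\ref{incl}),
\[
n^{-1/2}\langle h,v(w)\rangle\le W\big(\bc(w),4|w|/n,J(w)\big)+C|w|\big\{\omega(|w|)+\Xi/\sqrt n\big\},
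\]
where the last term is zero if $w=0$. That term has mean at most $C\omega(r)r$, because $\ell(|w|)\le\ell(r)+\ell(|w|/r)$ and $t\sqrt{\ell(t)}\le C(1+t^2)$. Jensen's inequality for $W$, together with $E|w|\le r$, finishes the proof.
\end{proof}

Now fix $V$, $\tau$ and a solution, and put
\[
r=\sqrt{q_0},\qquad s^\star=\sqrt{q_0-R^2},\qquad\bc^\star=(R,s^\star),\qquad\beta=\|A\|,
\]
\[
u^\star=U+qA,\qquad j^\star=EJ(\tilde w),\qquad\cF^\star=\alpha EV(u^\star)+\tau j^\star .
\]
Both expectations are finite. Indeed, $V$ and $J$ have affine minorants, and the minimizations defining $u^\star$ and $\tilde w$ give quadratic upper bounds. Equations (\ref{eq1})--(\ref{eq2}) give
\begin{equation}\label{basic}
\sqrt{\xi_0/p}=\frac{\alpha\beta}{\sqrt n},\qquad q\beta=\kappa r=\frac{E\langle h,\tilde w\rangle}{\sqrt n},\qquad\|\tilde w-Re\|=s^\star,\qquad\xi s^\star=-\alpha E[AZ]\le\alpha\beta .
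\end{equation}

\begin{lemma}\label{l3}
We have
\begin{equation}\label{feas}
q\beta\le W(\bc^\star,4r/n,j^\star)+C\omega(r)r .
\end{equation}
If $\cB(\bc,\epsilon,j)\ne\emptyset$ and $u$ is a square integrable function of $(T,Z)$, then
\begin{equation}\label{dual}
\alpha EV(u)+\tau j\ge\cF^\star+\alpha\beta\big\{W(\bc,\epsilon,j)-\|u-U_\bc\|-4\epsilon\big\}.
\end{equation}
\end{lemma}

\begin{proof}
For (\ref{feas}), apply Lemma \ref{l2}(c) to $\tilde w$. Use $Em(\tilde w)=R$, $E|v(\tilde w)|\le s^\star$, and $E\langle h,v(\tilde w)\rangle\ge E\langle h,\tilde w\rangle-r$.

For (\ref{dual}), the optimality conditions for $u^\star$ and $\tilde w$ say that $-A\in\partial V(u^\star)$ and
\[
\tilde b:=\alpha E[AT]\,e+\frac{\alpha\beta}{\sqrt n}h-\xi(\tilde w-Re)\in\tau\partial J(\tilde w).
\]
By (\ref{basic}),
\begin{equation}\label{ident}
E\langle\tilde b,\tilde w\rangle=\alpha RE[AT]+\alpha q\beta^2+\alpha s^\star E[AZ]=\alpha E[Au^\star].
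\end{equation}
Let $w=w(h)$ be a measurable maximizer of $\langle h,v(w)\rangle$ over $\cB(\bc,\epsilon,j)$. The two subgradient inequalities and (\ref{ident}) give
\[
\alpha EV(u)+\tau j-\cF^\star\ge E\langle\tilde b,w\rangle-\alpha E[Au].
\]
Write $\bc=(m,s)$. We have $|m(w)-m|\le\epsilon$, and hence $E\langle h,w\rangle\ge\sqrt n\,W-\epsilon$. Since $E\langle\tilde w-Re,e\rangle=0$,
\[
E\langle\tilde w-Re,w\rangle=E\langle\tilde w-Re,w-me\rangle\le s^\star(s+2\epsilon).
\]
With (\ref{basic}) these bounds yield $E\langle\tilde b,w\rangle\ge\alpha E[AU_\bc]+\alpha\beta(W-4\epsilon)$. Finally, $E[Au]\le E[AU_\bc]+\beta\|u-U_\bc\|$.
\end{proof}

\begin{lemma}\label{l4}
Let $\bar\bc\ne0$ and $S=U_{\bar\bc}/|\bar\bc|$, and let $\eta$ be the sine of the angle between $\bar\bc$ and $\bc^\star$. Then
\[
\Gamma_1:=\|qA\|-\big\|E[qA\mid S]\big\|\ge\frac{r\,\delta^3\eta^2}{256\,\kappa}.
\]
\end{lemma}

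\begin{proof}
Assume $\eta>0$. Complete $S$ to orthonormal coordinates $(S,B)$ of the $(T,Z)$ plane such that $U=r(\eta'S+\eta B)$, where $\eta'$ is the cosine of the angle. Write the density of $S$ as $\varphi\bar f$. Since $f\le2$, the conditional density of $B$ is at most $1/\bar f(S)$.

For fixed $S$, the function $k(B)=-qA/(r\eta)$ satisfies $0\le k'\le1$. Put $\delta_S=E[k'(B)\mid S]$, so that $E\delta_S=\delta$ by (\ref{dk}). Let $b_-,b_0,b_+$ be the conditional quantiles of $B$ at levels $\delta_S/4$, $1/2$ and $1-\delta_S/4$. The interval $[b_-,b_+]$ contributes at least $\delta_S/2$ to $\delta_S$, so $k(b_+)-k(b_-)\ge\delta_S\bar f(S)/2$. One of $k(b_+)-k(b_0)$ and $k(b_0)-k(b_-)$ is at least half as large. Comparing two conditionally independent copies of $B$ gives
\[
\Var(k(B)\mid S)\ge\frac{\delta_S}4\cdot\frac12\cdot\Big(\frac{\delta_S\bar f(S)}4\Big)^2 .
\]
By Jensen's inequality,
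\[
E\Var(qA\mid S)\ge\frac{r^2\eta^2}{128}\int\{\delta_x\bar f(x)\}^3\varphi(x)\,dx\ge\frac{r^2\eta^2\delta^3}{128}.
\]
The left side equals $\|qA\|^2-\|E[qA\mid S]\|^2$, which is at most $2\kappa r\,\Gamma_1$.
\end{proof}

\noindent\emph{Completion of the proof.} Fix data in the event of Lemma \ref{l2}. This event does not depend on $V$, $\tau$ or the solution. Let $\hat w\ne0$ be a minimizer with objective value $\hat\cF$, and put $\hat r=|\hat w|$, $\hat\bc=\bc(\hat w)$, $\hat j=J(\hat w)$ and $\omega=\varepsilon_n^2$. Let $\Delta\in[0,\pi)$ be the angle between $\hat\bc$ and $\bc^\star$.

Let $\hat u$ be the nondecreasing function of $U_{\hat\bc}$ whose law is the empirical law of $X\hat w$. Then $\hat\cF=\alpha EV(\hat u)+\tau\hat j$, and Lemma \ref{l2}(a) gives
\begin{equation}\label{hatfeas}
\|\hat u-U_{\hat\bc}\|\le W(\hat\bc,4\hat r/n,\hat j)+C\omega\hat r .
\end{equation}
We mix the two points with weights that equalize their scales. Put $t=r/(r+\hat r)$ and $\sigma=2(1-t)r=2t\hat r$, and define
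\[
\bar\bc=(1-t)\bc^\star+t\hat\bc,\qquad\bar j=(1-t)j^\star+t\hat j,\qquad S=\frac{U_{\bar\bc}}{|\bar\bc|},\qquad\bar u=E[(1-t)u^\star+t\hat u\mid S].
\]
The vector $\bar\bc$ bisects the angle $\Delta$, and $0<|\bar\bc|\le\sigma$. Since $\sigma$ is within a factor $2$ of $\min(r,\hat r)$, we have $\omega(\sigma)\le C\omega$.

Let $\Gamma_2=EV(u^\star)-EV(E[u^\star\mid S])\ge0$. By convexity of $V$,
\begin{equation}\label{mix}
\bar\cF:=\alpha EV(\bar u)+\tau\bar j\le(1-t)\cF^\star+t\hat\cF-\alpha(1-t)\Gamma_2 .
\end{equation}
Also $\bar u-U_{\bar\bc}=(1-t)E[qA\mid S]+tE[\hat u-U_{\hat\bc}\mid S]$. Hence (\ref{feas}), (\ref{hatfeas}) and the concavity of $W$ give
\begin{equation}\label{slack}
\Lambda:=W(\bar\bc,4\sigma/n,\bar j)-\|\bar u-U_{\bar\bc}\|\ge\sigma\Big(\frac{\Gamma_1}{2r}-C\omega\Big).
\end{equation}

Suppose that $\Gamma_1>C_1\omega r$ for a sufficiently large absolute constant $C_1$. Lemma \ref{l2}(b), applied to $(\bar\bc,\sigma,\bar j,\bar u)$, then gives $w$ and $\bu$ with $Xw=\bu$. The objective value of this $w$ is at most $\bar\cF$, so $\hat\cF\le\bar\cF$. Moreover $\Lambda>16\sigma/n$, so (\ref{dual}) gives $\cF^\star<\bar\cF$. These two inequalities contradict (\ref{mix}). Therefore
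\begin{equation}\label{g1}
\Gamma_1\le C_1\omega r .
\end{equation}
Lemma \ref{l4} with $\eta=\sin(\Delta/2)\ge\Delta/\pi$ now gives $\Delta^2\le C\kappa\omega/\delta^3$, and (\ref{angle}) gives (\ref{bound}). \qed

\section*{Proof of Proposition \ref{prop2}}

We obtain the equations as optimality conditions of a convex program in $L^2$, a device used by \citet{mrsy} and \citet{bellec}. Constants in this proof may depend on the whole problem.

The variables are square integrable functions $w(h)$ and $u(T,Z)$, and a number $s$. Put $R=E\langle e,w\rangle$, $U=RT+sZ$ and $t=E\langle h,w\rangle/\sqrt n$. Consider
\[
\text{minimize }\ \alpha EV(u)+\tau EJ(w)\quad\text{subject to}\quad\|w-Re\|\le s,\quad\|u-U\|\le t .
\]
Since $J(w)\ge c|w|-C$, both $E|w|$ and $R$ are bounded on a sublevel set. Splitting $E\langle h,w\rangle$ at a large value of $|h|$ gives $t\le C+\varphi(0)s/2$ there. Also $V(u)\ge|V'(0)|u_-$ and $Eu_-\ge\varphi(0)s-|R|-t$. So $s$ is bounded, and hence so are $\|w\|$ and $\|u\|$. A minimizer exists by weak lower semicontinuity.

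The point $w=h1_{\{|h|\le1\}}$, $s=2$, $u=U$ is strictly feasible and has finite objective value. So the two constraints have Lagrange multipliers $\gamma\ge0$ and $\alpha\beta\ge0$. At the minimizer there are subgradients $A$ of $\beta\|\cdot\|$ at $u-U$, and $\nu$ of $w\mapsto\|w-Re\|$, such that almost surely
\begin{equation}\label{kkt}
-A\in\partial V(u),\qquad\gamma=-\alpha E[AZ],\qquad\alpha E[AT]e+\frac{\alpha\beta}{\sqrt n}h-\gamma\nu\in\tau\partial J(w).
\end{equation}

If $\beta=0$, then $A=0$ and $\gamma=0$, so $w=0$ and $u=sZ$. This contradicts $0\in\partial V(u)$ on $\{Z\le0\}$. Thus $\beta>0$.

If $s=0$, then $w=Re$ and $u=RT$. The loss is almost surely differentiable at $RT$, so $A$ is a function of $T$ and $\gamma=0$. The last relation in (\ref{kkt}) then fails, because $\partial J(Re)$ is bounded and $h$ is not. Thus $s>0$.

We have $u-U=qA$ with $q=\|u-U\|/\beta\ge0$, so $A$ is almost surely a nonincreasing function of $U$. It is not constant, because $U$ has full support and $V$ is not affine. Hence $\gamma>0$, and both constraints are equalities. Put $\xi=\gamma/s$, $\xi_0=\alpha\beta^2$, $\hat R=\alpha E[AT]+\xi R$ and $q_0=R^2+s^2$. Then $\nu=(w-Re)/s$, and (\ref{kkt}) says that $w=\tilde w$.

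This $w$ is not constant, again because subdifferentials of $J$ are bounded. Monotonicity of $\partial J$ gives $\alpha\beta t\ge\xi\|w-Ew\|^2>0$. Therefore $q\beta=t>0$ and $\|A\|=\beta$, and (\ref{eq1})--(\ref{eq2}) hold. \qed

\section*{Proof of Proposition \ref{prop3}}

We find two links that cannot be distinguished from $n$ samples, but whose predicted angles differ by order $n^{-1/4}$. This is Le Cam's two point method. Let the label be ${\rm sign}(\bx^T\theta_\star)$, flipped with probability $\epsilon\in[1/8,1/4]$.

For $\Sigma=I_p$ and $\tau=1$, equations (\ref{eq2}) read $q=1/(\xi+1)$, $R=q\hat R$ and $s^2:=q_0-R^2=q^2\xi_0$. The system therefore reduces to
\begin{equation}\label{iso}
s^2=\alpha E(qA)^2,\qquad qR=\alpha E[qAT],\qquad q=1+\alpha E[qAZ]/s,
\end{equation}
with $s>0$ and $0<q<1$. Here $\delta=(1-q)/\alpha$.

\emph{Step 1: a limiting loss.} Let $V_\infty(u)=-u$ for $u\ge0$, and $V_\infty(u)=\infty$ for $u<0$. Then $qA=\max(q,-U)$. Put $b=R/s$, $k=q/s$, $Y=bT+Z$ and $N=\max(k,-Y)$. Since $N(N+Y)=k(Y+k)_+$, the system (\ref{iso}) is equivalent to
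\begin{gather*}
F(b,k):=EN^2=\frac1\alpha,\qquad H(b,k):=E[NT]-\frac{bk}{1+b^2}E(Y+k)_+=0,\\
q=\frac{\alpha k}{1+b^2}E(Y+k)_+ .
\end{gather*}
The two systems differ by a smooth change of variables and an invertible linear recombination with smooth coefficients, so a nondegenerate zero of one is a nondegenerate zero of the other. Integration over $Z$ makes $F$ and $H$ smooth in $(b,k)$, and they are affine in $\epsilon$.

The function $F(b,0)=EY_-^2$ is strictly convex and coercive, with negative derivative at $b=0$. Let $b_\epsilon>0$ be its minimizer and $\gamma(\epsilon)$ its minimum, which is the separability threshold. With $Z'$ an independent standard normal variable,
\[
\gamma'(\epsilon)=E(Z-b_\epsilon|Z'|)_-^2-E(Z+b_\epsilon|Z'|)_-^2>0 .
\]
At $(b_\epsilon,0)$ we have $H=0$ and $\nabla F=0$, and
\[
\nabla^2F=2\,{\rm diag}\big(E[T^21_{\{Y<0\}}],\,P(Y>0)\big),\qquad\partial_bH=-E[T^21_{\{Y<0\}}]<0,
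\]
\[
\partial_kH=\frac{E[(T-b_\epsilon Z)1_{\{Y>0\}}]}{1+b_\epsilon^2}=\frac{ET}{2(1+b_\epsilon^2)}>0 .
\]
The last equality uses $E[T\Phi(bT)]=ET/2+bE\varphi(bZ)$ and $E[Z1_{\{Y>0\}}]=E\varphi(bZ)$.

By the implicit function theorem, $H=0$ defines a smooth curve $b(k)$ through $b_\epsilon$. For small $k>0$, uniformly in $\epsilon$,
\[
b(k)-b_\epsilon\asymp k,\qquad F(b(k),k)-\gamma(\epsilon)\asymp k^2,\qquad\frac{d}{dk}F(b(k),k)\asymp k .
\]
So if $1/\alpha-\gamma(\epsilon)$ is small and positive, (\ref{iso}) has a nondegenerate zero with
\begin{equation}\label{root}
b-b_\epsilon\asymp q\asymp\{1/\alpha-\gamma(\epsilon)\}^{1/2}.
\end{equation}

\emph{Step 2: two links.} For large $n$, choose $p$ so that $p/n=\gamma(\epsilon_0)$ for some $\epsilon_0\in[1/5,1/4]$. Put $\epsilon_i=\epsilon_0-t_i/\sqrt n$, where $t_2=1/10$ and $t_1>0$ is a sufficiently small absolute constant. Since $b_\epsilon$ is smooth in $\epsilon$, (\ref{root}) shows that the two predicted angles $\phi_i={\rm arccot}(R/s)$ differ by at least $cn^{-1/4}$. Both solutions have $\delta\ge c$ and, by (\ref{dk}), $\kappa\le1$.

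\emph{Step 3: a finite loss.} Let $V_K(u)=(K-u)_++K(-u-1/K)_+$. As $K\to\infty$, its function $qa(z)$ tends to $\max(q,-z)$ locally uniformly in $z$ and $q>0$, and it is bounded by $q+|z|$. So the equations (\ref{iso}) for $V_K$ converge to those for $V_\infty$, uniformly near the two zeros. By Brouwer's theorem, a nondegenerate zero persists under uniformly small continuous perturbations. For each $n$ we choose $K$ so large that the conclusions of Step 2 hold for $V_K$, with smaller constants $c$. The estimator is unique by strong convexity. It is almost surely nonzero because $V_K'(0)=-1$.

\emph{Step 4: the two point argument.} The Kullback--Leibler divergence between the two laws of the sample is at most $n(\epsilon_1-\epsilon_2)^2/\{\epsilon_2(1-\epsilon_2)\}\le1/10$. By Pinsker's inequality, their total variation distance is less than $1/3$. Let $\hat\phi$ be the angle between $\hat\theta$ and $\theta_\star$. The two events $\{|\hat\phi-\phi_i|<|\phi_1-\phi_2|/2\}$ are disjoint, so for some $i$ the $i$th event has probability at most $2/3$ under the $i$th link. Under that link, the test error at angle $\phi$ is $\epsilon_i+(1-2\epsilon_i)\phi/\pi$. The result follows. \qed

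\section*{Proof of Proposition \ref{prop4}}

Constants may now depend on $L$ and $g$. Since $f(t)\ge g(-L|t|)$, the density of $(T,Z)$ is bounded below on bounded sets. We keep the notation from the completion of the proof of Proposition \ref{prop1}. Here $0\le a\le1$, so $\beta\le1$.

\emph{Step 1: both gaps are small.} By (\ref{slack}), $\Lambda\ge-C\omega\sigma$. Since $V$ is $1$-Lipschitz, Lemma \ref{l2}(b) gives $\hat\cF\le\bar\cF+C\alpha\omega\sigma$. Inequality (\ref{dual}) gives the same upper bound for $\cF^\star$. Then (\ref{mix}) shows that $(1-t)\Gamma_2\le C\omega\sigma$. Together with (\ref{g1}),
\begin{equation}\label{g12}
\Gamma_1+\Gamma_2\le C\omega r .
\end{equation}

\emph{Step 2: the slope of the loss varies.} Put $z_0=2L^3+3$. If $qa(-z_0r)-qa(0)\ge r$, then $\delta\ge c$ by (\ref{dk}), and Proposition \ref{prop1} gives the result. Suppose otherwise. Since $qa(0)\le\|qA\|+\|U\|\le(L+1)r$, we have $\psi(-z_0r,q)<0$, and hence $a(-z_0r)\ge1/L$. On the other side, $\psi(z_0r,q)\ge z_0r$, so convexity gives $a(z_0r)\le V(0)/(z_0r)\le1/(2L)$. Thus
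\begin{equation}\label{drop}
a(-z_0r)-a(z_0r)\ge1/(2L).
\end{equation}

\emph{Step 3: a lower bound on the gaps.} Replacing $(V,q,U)$ by $(V(r\,\cdot)/r,\,q/r,\,U/r)$ divides both gaps by $r$, so we may take $r=1$. As in Lemma \ref{l4}, write $U=\eta'S+\eta B$ with $\eta=\sin(\Delta/2)$ and $\eta'=\cos(\Delta/2)$, and assume $\eta>0$. Since $\|qA\|\le q$,
\[
\Gamma_1+\Gamma_2\ge E\,\Gamma(S),\qquad\Gamma(S)=\frac q2\Var(A\mid S)+E[V(u^\star)\mid S]-V(E[u^\star\mid S])\ge0 .
\]
Let $C_0=2z_0+2$, fix $|S|\le C_0$, and put $x=\eta'S$ and $\varsigma=C_0\eta$. Each of the tail events $\{U\ge x+3\varsigma\}$ and $\{U\le x-3\varsigma\}$ has conditional probability at least $c$. Put $D_i=a(x-i\varsigma)-a(x+i\varsigma)$ for $i=1,3$, so that $D_3\ge D_1\ge0$. We claim that $\Gamma(S)\ge c\varsigma D_1$.

If $qD_3\ge\varsigma$, then $q\Var(A\mid S)\ge cqD_3^2\ge c\varsigma D_1$.

If $qD_3<\varsigma$, put $u_\pm=\psi(x\pm\varsigma,q)$. Then $u^\star\ge u_++\varsigma$ on the first tail event and $u^\star\le u_--\varsigma$ on the second. Subtract from $V$ a supporting line at $E[u^\star\mid S]$, and call the resulting nonnegative convex function $V_0$. It has subgradients at $u_+$ and $u_-$ that differ by $D_1$. So either the first is at least $D_1/2$ or the second is at most $-D_1/2$. Hence $V_0(u^\star)\ge\varsigma D_1/2$ on one of the tail events, and $\Gamma(S)\ge E[V_0(u^\star)\mid S]\ge c\varsigma D_1$. This proves the claim.

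For $|z|\le z_0$, the set $\{S\in[-C_0,C_0]:|\eta'S-z|\le\varsigma\}$ has length at least $2\eta$. Indeed, it contains $[-1,1]$ if $\eta\ge1/2$, and it contains the interval of radius $\eta$ around $z/\eta'$ otherwise. Integrating the claim over $S$ and using Fubini's theorem and (\ref{drop}),
\[
\Gamma_1+\Gamma_2\ge c\eta^2\int_{-z_0}^{z_0}|a'(z)|\,dz\ge c\eta^2 .
\]
With (\ref{g12}) this gives $\Delta^2\le C\omega$, and (\ref{angle}) gives (\ref{bound2}). \qed

\section*{Proof of Corollary \ref{cor1}}

Constants may depend on $L$ and $g$. Let $w_0=\Sigma^{1/2}\theta_0$ and $\bc=\bc(w_0)$. Apply (\ref{dual}) with $\epsilon=0$, $j=J(w_0)$ and $u=U_\bc$. Since $W\ge0$ and $j^\star\ge0$, condition (\ref{useful}) gives
\[
1/L\le V(0)-EV(u^\star)\le\|u^\star\|\le(1+\kappa)r .
\]
By (\ref{dk}), $\kappa\le\sqrt L$. So Proposition \ref{prop4} applies with a larger value of $L$.

It remains to exclude $\hat\theta=0$. Condition (\ref{useful}) gives $|w_0|\ge1/L$. It also gives $L\ge EV(U_\bc)\ge E(U_\bc)_-/L\ge c|w_0|$. Lemma \ref{l2}(b), with $\sigma=|w_0|$ and the same $\bc,j,u$, therefore provides a vector with objective value at most $\alpha\{V(0)-1/L+C\omega(1)\}$. Either this is smaller than the value $\alpha V(0)$ at zero, or $\omega(1)\ge c$ and (\ref{bound2}) is trivial. \qed

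\section*{Proof of Corollary \ref{cor2}}

Constants here do not depend on $n$. Solutions exist by Proposition \ref{prop2}. They satisfy $\beta\le C$, $\kappa\le C$ and $q=p^{-1}\sum_j\lambda_j/(\xi\lambda_j+\tau)\le C$. By (\ref{ident}),
\[
\tau r^2/\lambda_1\le E\langle\tilde b,\tilde w\rangle\le\alpha\beta(1+\kappa)r,
\]
so $r\le C\beta\le C$.

Next apply (\ref{dual}) with $\bc=(0,s)$, $\epsilon=0$, $j=s^2/(2\lambda_p)$ and $u=sZ+W$, where $W=W(\bc,0,j)\ge cs$. Since $V'(0)<0$, a small fixed $s$ gives $\cF^\star\le\alpha V(0)-c$. As in the previous proof, this implies $r\ge c$, and hence $\beta\ge c$.

The density of $U$ is at most $1/r$, and $a$ is bounded and monotone. So $\xi=\alpha E|a'(U)|\le C$. It follows that $q\ge c$ and $\kappa=q\beta/r\ge c$, and (\ref{dk}) then gives $s^\star\ge c$. On this compact range of $(R,s^\star,q,\rho)$, the quantity $-E[AZ]/s^\star$ is continuous and positive. Hence $\xi\ge c$ and $\delta\ge c$.

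The solutions thus stay in a compact subset of the parameter domain. The expectations in (\ref{eq1}) are continuous there, and the spectral integrals in (\ref{eq2}) converge uniformly to those for $\mu$. So every limit point solves the limiting equations. Finally, $\hat\theta\ne0$ almost surely because $V'(0)\ne0$. Proposition \ref{prop1} with $\zeta=2\log n$ and the Borel--Cantelli lemma complete the proof. \qed

\end{document}
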